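\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\T}{\mathrm{T}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}
  \newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
  \newtheorem{definition}[theorem]{Definition}
  \newtheorem{example}[theorem]{Example}
  \newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of a Marchenko-Pastur law]{A short proof of O'Rourke's Marchenko-Pastur law for random matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke proved the Marchenko-Pastur law for real $n \times N$ random matrices, $N/n \to c \in (0,\infty)$, in which each row satisfies certain moment conditions of order at most four, given the other rows. We give a short proof, based on an exact identity for the Stieltjes transform that is solved before any expectation is taken. The convergence is almost sure if, in addition, the rows have range of dependence $o(\sqrt n)$. Under the moment conditions alone, the same estimate improves the exponent in O'Rourke's rate of convergence from $1/22$ to $1/14$.
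\end{abstract}

\maketitle

\section{Introduction and Main Results}

For a real symmetric matrix $M$ of order $n$, let $F^M(x)$ be the proportion of its eigenvalues that lie in $(-\infty,x]$. This function is the empirical spectral distribution (ESD) of $M$. Throughout, $A_n$ is a real random matrix with $n$ rows and $N = N(n)$ columns, and
$$ M_n := \frac1n A_n A_n^\T, \qquad c_n := \frac Nn. $$

The Marchenko-Pastur law with parameter $c>0$ consists of an atom of mass $(1-c)_+$ at the origin and the density
$$ p_c(x) = \frac{\sqrt{(x-a)(b-x)}}{2\pi x}, \qquad a := (1-\sqrt c)^2 < x < b := (1+\sqrt c)^2. $$
We write $F_c$ for its distribution function. It is the almost sure limit of $F^{M_n}$ when $c_n \to c$ and the entries of $A_n$ come from a fixed i.i.d.\ array with mean zero and unit variance; see \cite{MP} and \cite[Chapter 3]{BS}.

Dependence inside a row was already allowed in \cite{MP}. For i.i.d.\ rows, concentration of quadratic forms in a row is sufficient; see Bai and Zhou \cite{BZ}, Pajor and Pastur \cite{PP}, and Yaskov \cite{Yshort}. G\"otze and Tikhomirov \cite{GT} and Adamczak \cite{A} worked with conditions of martingale type, which let the rows depend on each other. This note concerns the following class, introduced by O'Rourke \cite{O}.

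\begin{definition}[Condition {\bf C0}] \label{def:C0}
Denote the entries of $A_n$ by $\zeta_{ki}$ and its rows by $r_1,\dots,r_n$, suppressing the dependence on $n$. Let $\mathcal F_k := \sigma(r_j : j \neq k)$ and $\E_k := \E[\,\cdot \mid \mathcal F_k]$. Condition {\bf C0} on the sequence $\{A_n\}_{n\geq1}$ consists of the following requirements, in which $\gamma_n \to 0$ and the implied constants are deterministic.
\begin{enumerate}[(i)]
\item $\E_k[\zeta_{ki}] = 0$ for all $k$ and $i$.
\item $q_n := \sup_k \frac1n \sum_{i} \E|\E_k[\zeta_{ki}^2] - 1| \to 0$.
\item Almost surely,
$$ \sup_{k,\, i\neq j} |\E_k[\zeta_{ki}\zeta_{kj}]| + \sup_{k,\,i,\,j\neq l} |\E_k[\zeta_{ki}^2\zeta_{kj}\zeta_{kl}]| = O(n^{-1/2}\gamma_n). $$
\item Almost surely, $|\E_k[\zeta_{ki}\zeta_{kj}\zeta_{kl}\zeta_{km}]| = O(n^{-1}\gamma_n)$, uniformly in $k$ and in distinct $i,j,l,m$.
\item $\sup_{n,k,i} \E \zeta_{ki}^4 < \infty$.
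\item $\rho_n := \sup_k \frac1{n^2} \sum_{i,j} \E|\E_k[\zeta_{ki}^2\zeta_{kj}^2] - 1| \to 0$.
\item There are non-negative integers $\beta_n = o(\sqrt n)$ such that $(r_i)_{i\in I}$ is independent of $(r_j)_{j \in J}$ whenever the index sets $I$ and $J$ are at distance greater than $\beta_n$.
\end{enumerate}
\end{definition}

The symbol $\|\cdot\|$ stands for the supremum norm of a function and the spectral norm of a matrix. Set
$$ \delta_n := q_n + \gamma_n + \rho_n + \frac1n. $$

\begin{theorem} \label{thm:main}
Suppose that $c_n \to c \in (0,\infty)$ and that $\{A_n\}_{n\geq1}$ satisfies {\rm (i)--(vi)}. Then $\|\E F^{M_n} - F_c\| \to 0$. If {\rm (vii)} holds as well, then $\|F^{M_n} - F_c\| \to 0$ almost surely.
\end{theorem}

\begin{theorem} \label{thm:rate}
Suppose that $c_n \to c \in (0,\infty)$ and that $\{A_n\}_{n\geq1}$ satisfies {\rm (i)--(vi)}. Then
$$ \|\E F^{M_n} - F_{c_n}\| \leq \E\|F^{M_n} - F_{c_n}\| = O\big(\delta_n^{1/14}\big). $$
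\end{theorem}

Theorem \ref{thm:main} contains the main theorem of \cite{O} (Theorem 5 and Remark 7 there), whose almost sure part also assumes that $\sum_n (\beta_n+1)^p n^{-p/2} < \infty$ for some $p>1$. Theorem \ref{thm:rate} contains \cite[Theorem 6]{O}, which has the exponent $1/22$ and also assumes (vii), $c_n \geq 1$ and $\E\|M_n\| = O(1)$.

\begin{example}
Let $N = 2n$, and let the rows be independent and uniform among the vectors in $\{-1,1\}^N$ with sum zero. Here {\bf C0} holds with $\gamma_n = n^{-1/2}$ and $q_n=\rho_n=\beta_n=0$ \cite[Example 4]{O}. Theorem \ref{thm:rate} gives the rate $O(n^{-1/28})$, where \cite{O} has $O(n^{-1/44})$.
\end{example}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{O} derives an approximate equation for the \emph{mean} of the Stieltjes transform $s_n$ of $F^{M_n}$. As the equation is nonlinear, this requires a bound on the variance of $s_n$. The bound comes from a martingale decomposition and Burkholder's inequality, or from a separate bootstrap argument when (vii) is absent. It enters a five-case moment computation, and the limit is then identified by compactness and Vitali's theorem.

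The shortest related proof that we know is Yaskov's \cite{Yshort}. It treats i.i.d.\ rows and takes the concentration of quadratic forms as a hypothesis. It too needs martingale concentration and a subsequence argument to find the limit of $\E s_n$. For dependent rows, \cite[Lemma 3.6]{Ynec} and \cite[Theorem 3.1]{Yuniv} use Lindeberg's method to compare with a Gaussian matrix, whose limit law must then be known.

Our proof also uses resolvents, but none of these steps. The exact identity \eqref{eq:identity} below bounds the distance from $s_n$ to the Marchenko-Pastur transform, for \emph{every} matrix $A_n$, by an average of errors in quadratic forms. The bound is linear in these errors, so we can simply take expectations, and the moment computation shrinks to two estimates. Concentration of the ESD is used only at the end, to obtain almost sure convergence.
\end{remark}

\begin{remark}[Sources]
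The individual tools are known; our contribution is the shorter route through them. Formula \eqref{eq:diag} is standard and appears in Silverstein's work \cite{S}. Self-consistent equations for the random transform itself are customary in proofs of local laws; see also \cite{FK}, where the two roots are separated by an additional argument. The subtraction of two quadratics in \eqref{eq:stable} is used in \cite{O}, for $\E s_n$, to obtain the rate. Lemma \ref{lemma:smooth} is a variant of Bai's smoothing inequality \cite{Bai}. Lemma \ref{lemma:conc} combines Bernstein's blocking device with the bounded differences argument of Guntuboyina and Leeb \cite{GL}. A stronger concentration bound for finitely dependent rows is in \cite[Proposition 12]{BMP} and is applied to covariance matrices in \cite{Yuniv}, so the removal of the summability condition is not a new phenomenon.
\end{remark}

\section{Stieltjes Transform}

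We always write $z = u+iv$ with $v>0$. The Stieltjes transform of a distribution function $F$ is $s_F(z) := \int (x-z)^{-1}\,dF(x)$. We use the following continuity theorem.

\begin{lemma}[{see \cite[Theorem B.9]{BS}}] \label{lemma:cont}
Let $H, H_1, H_2, \dots$ be probability distribution functions. If $s_{H_n}(z) \to s_H(z)$ for all $z$ with $v>0$, then $H_n(x) \to H(x)$ at every continuity point $x$ of $H$.
\end{lemma}

The transform $m_c := s_{F_c}$ is a root of the polynomial
$$ Q_c(w) := zw^2 + (z+1-c)w + 1 $$
(rescale \cite[Lemma 3.11]{BS}). Let $s = s_F(z)$, where $F$ is any distribution on $[0,\infty)$. Then $\Im(zs) = \int xv\,|x-z|^{-2}\,dF(x) \geq 0$, and likewise $\Im(zm_c) \geq 0$. In the factorization
$$ Q_c(s) = Q_c(s) - Q_c(m_c) = (s-m_c)(z + 1 - c + zs + zm_c), $$
the last factor therefore has imaginary part at least $v$. Hence
\begin{equation} \label{eq:stable}
	|s - m_c| \leq \frac{|Q_c(s)|}{v}.
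\end{equation}
In particular $|m_{c'} - m_c| \leq |c'-c|/v^2$, because $Q_c(m_{c'}) = (c'-c)m_{c'}$.

The next lemma is needed only for Theorem \ref{thm:rate}.

\begin{lemma} \label{lemma:smooth}
Let $F$ be a distribution on $[0,\infty)$ with $F(0) \geq (1-c)_+$, and let $L \geq 1+(1+\sqrt c)^2$. For every $v>0$,
$$ \|F - F_c\| \leq 2\int_{-L}^L |s_F(u+iv) - m_c(u+iv)|\,du + 2v + 2\sqrt{6Lv}. $$
\end{lemma}

\begin{proof}
Put $H := F - F_c$ and $H_v(x) := \int H(x+vt)\,d\kappa(t)$, where $\kappa$ is the standard Cauchy law. Then $H_v$ is the difference of the distribution functions with densities $\pi^{-1}\Im s_F(u+iv)$ and $\pi^{-1}\Im m_c(u+iv)$. The second density has mass at most $\kappa(|t| > 1/v) \leq v$ outside $[-L,L]$. Thus
$$ \|H_v\| \leq \frac1\pi \int_{-\infty}^\infty (\Im m_c - \Im s_F)_+\,du \leq \int_{-L}^L |s_F - m_c|\,du + v. $$
The jump of $F$ at the origin is at least that of $F_c$, and $p_c(x) \leq \frac{1}{2\pi}\sqrt{L/x}$. Consequently $H(y) \geq H(x) - \sqrt{L(y-x)}$ for $x \leq y$. Let $\theta := \kappa([-3,3]) > 3/4$. Splitting the integral that defines $H_v$ at $|t| = 3$ gives, for either sign,
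$$ \pm H_v(x \pm 3v) \geq \pm\theta H(x) - \sqrt{6Lv} - (1-\theta)\|H\|. $$
The supremum over $x$ and the sign yields $\|H_v\| \geq \frac12\|H\| - \sqrt{6Lv}$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}

Let $s_n$ be the Stieltjes transform of $F^{M_n}$. Both theorems rest on the following estimate, which is proved in Section \ref{sec:lemma}.

\begin{lemma} \label{lemma:key}
If $c_n \to c \in (0,\infty)$ and {\rm (i)--(vi)} hold, then, uniformly in $z$,
$$ \E|s_n(z) - m_{c_n}(z)| = O\left( \frac{|z|\sqrt{\delta_n}}{v^3} \right). $$
\end{lemma}

We also note that $F^{M_n}(0) \geq (1-c_n)_+$, since $M_n$ has rank at most $N$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The transform of $\E F^{M_n}$ is $\E s_n$, which tends to $m_c$ by Lemma \ref{lemma:key} and the continuity of $m_c$ in $c$. By Lemma \ref{lemma:cont}, $\E F^{M_n}(x) \to F_c(x)$ for every $x>0$. The same holds at the origin: let $n \to \infty$ and then $x \downarrow 0$ in
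$$ (1-c_n)_+ \leq \E F^{M_n}(0) \leq \E F^{M_n}(x). $$
Under (vii), Lemma \ref{lemma:conc} in Appendix \ref{app:conc} now shows that, almost surely, $F^{M_n}(x) \to F_c(x)$ for all rational $x \geq 0$.

In both cases the convergence is uniform, by P\'olya's argument. Indeed, $F_c$ is continuous on $[0,\infty)$, so for each $\epsilon>0$ there are rationals $0 = x_0 < \dots < x_J$ with $F_c(x_j) - F_c(x_{j-1}) \leq \epsilon$ and $F_c(x_J) = 1$. By monotonicity, every distribution $F$ on $[0,\infty)$ satisfies $\|F - F_c\| \leq \epsilon + \max_j |F(x_j) - F_c(x_j)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The first inequality is Jensen's. Apply Lemma \ref{lemma:smooth} to $F^{M_n}$ and $F_{c_n}$, with $L$ independent of $n$, and take expectations. Lemma \ref{lemma:key} gives
$$ \E\|F^{M_n} - F_{c_n}\| = O\big(\sqrt{\delta_n}\,v^{-3} + \sqrt v\,\big) $$
uniformly in $0<v\leq1$. Choose $v = \delta_n^{1/7}$.
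\end{proof}

\section{Proof of Lemma \ref{lemma:key}} \label{sec:lemma}

We begin with an identity that holds for every real matrix $A_n$. Let $X := n^{-1/2}A_n$, with rows $x_k := n^{-1/2}r_k$, and define
$$ R := (XX^\T - z)^{-1}, \qquad G := (X^\T X - z)^{-1}, \qquad G_k := \Big(\sum_{j\neq k} x_j^\T x_j - z\Big)^{-1}. $$
These matrices are symmetric and have norm at most $1/v$. We have $s_n = \frac1n\tr R$, and we put $g := \frac1n\tr G$ and $w_k := x_kG_kx_k^\T$.

From $GX^\T = X^\T R$ we get $XGX^\T = I + zR$. The diagonal entries and the trace of this equation are
\begin{equation} \label{eq:push}
	x_kGx_k^\T = 1 + zR_{kk}, \qquad c_n + zg = 1 + zs_n.
\end{equation}
Multiply the resolvent identity $G_k - G = Gx_k^\T x_kG_k$ by $x_k$ on the left and $x_k^\T$ on the right. By the first formula in \eqref{eq:push}, the result is
\begin{equation} \label{eq:diag}
	1 + zR_{kk}(1+w_k) = 0.
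\end{equation}
By the second formula, $Q_{c_n}(s_n) = 1 + zs_n(1+g)$. Subtracting the average of \eqref{eq:diag} over $k$, we arrive at
\begin{equation} \label{eq:identity}
	Q_{c_n}(s_n) = \frac zn \sum_{k=1}^n R_{kk}\,(g - w_k).
\end{equation}
The matrix $G_k - G$ has rank at most one and norm at most $2/v$, so $|\tr G_k - \tr G| \leq 2/v$. Hence \eqref{eq:stable} and \eqref{eq:identity} give the deterministic bound
\begin{equation} \label{eq:det}
	|s_n - m_{c_n}| \leq \frac{|z|}{n^2v^2} \sum_{k=1}^n \left( \big|r_kG_kr_k^\T - \tr G_k\big| + \frac2v \right).
\end{equation}

The matrix $B := vG_k$ is symmetric and $\mathcal F_k$-measurable, and $\|B\| \leq 1$. By \eqref{eq:det} and the Cauchy-Schwarz inequality, the lemma follows once we show that
\begin{equation} \label{eq:quad}
	\E\big|r_kBr_k^\T - \tr B\big|^2 = O(n^2\delta_n)
\end{equation}
uniformly in $k$ and $z$. Abbreviate $\zeta_i := \zeta_{ki}$. For a two-element set $e = \{i,j\}$, write $\zeta_e := \zeta_i\zeta_j$ and $B_e := B_{ij}$. Then
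$$ r_kBr_k^\T - \tr B = U + 2V, \qquad U := \sum_i B_{ii}(\zeta_i^2 - 1), \qquad V := \sum_e B_e\zeta_e. $$
All products below are integrable by (v).

For $U$, use $|B_{ii}| \leq 1$ and
$$ (\zeta_i^2-1)(\zeta_j^2-1) = (\zeta_i^2\zeta_j^2 - 1) - (\zeta_i^2-1) - (\zeta_j^2-1). $$
Conditioning on $\mathcal F_k$ and applying (vi) and (ii), we find $\E|U|^2 \leq n^2\rho_n + 2Nnq_n$.

For $V$, note that a pair $e$ meets at most $2N$ other pairs $f$ and is disjoint from at most $N^2$. So (iii) and (iv) give $\sum_{f \neq e} |\E_k[\zeta_e\zeta_f]| = O(n\gamma_n)$. As in Schur's test, the inequality $2|B_eB_f| \leq |B_e|^2 + |B_f|^2$ then yields
$$ \E_k|V|^2 \leq \sum_e |B_e|^2 \sum_f |\E_k[\zeta_e\zeta_f]| \leq \sum_e |B_e|^2 \Big( 1 + |\E_k[\zeta_e^2] - 1| + O(n\gamma_n) \Big). $$
Since $|B_e| \leq 1$ and $\sum_e |B_e|^2 \leq \tr BB^* \leq N$, condition (vi) gives
$$ \E|V|^2 \leq N + n^2\rho_n + O(n^2\gamma_n). $$
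This proves \eqref{eq:quad}, and with it Lemma \ref{lemma:key}. \qed

\begin{remark}
We have not used (i) or the first supremum in (iii), and (v) served only for integrability. For the second supremum in (iii), the weaker bound $O(\gamma_n)$ is enough.
\end{remark}

\appendix
\section{Concentration of the Empirical Spectral Distribution} \label{app:conc}

McDiarmid's inequality \cite{McD} states the following. If a real random variable $Y$ is a function of at most $\ell$ independent random elements, and changing any one of them changes $Y$ by at most $h$, then $\Prob(|Y - \E Y| \geq \epsilon) \leq 2\exp(-2\epsilon^2/(\ell h^2))$ for all $\epsilon>0$.

\begin{lemma} \label{lemma:conc}
If {\rm (vii)} holds, then $F^{M_n}(x) - \E F^{M_n}(x) \to 0$ almost surely, for each fixed $x$.
\end{lemma}

\begin{proof}
Changing $d$ rows of $A_n$ leaves a principal submatrix of $M_n$ of order $n-d$ intact. By Cauchy's interlacing theorem, it changes $F^{M_n}(x)$ by at most $d/n$.

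Let $\ell := \lceil\sqrt n\,\rceil$, and cut $A_n$ into at most $\ell$ blocks of at most $\ell$ consecutive rows. Replace the last $\beta_n$ rows of each block by zero (the whole block, if it is shorter), and let $Y_n$ be the resulting value of $F^{M_n}(x)$. Then $|Y_n - F^{M_n}(x)| \leq \ell\beta_n/n = o(1)$ deterministically. By (vii), each modified block is independent of the family of earlier ones, so the modified blocks are mutually independent. McDiarmid's inequality with $h = \ell/n$ gives
$$ \Prob(|Y_n - \E Y_n| \geq \epsilon) \leq 2\exp(-2\epsilon^2n^2/\ell^3) \leq 2\exp(-\epsilon^2\sqrt n/4), $$
and the Borel-Cantelli lemma finishes the proof.
\end{proof}

\end{document}
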